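\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\diam}{\operatorname{diam}}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill$\Box$\medskip}

\title{Multi-Attribute Utility Preference Robust Optimization:\\ Questionnaires of Optimal Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
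\maketitle

\begin{abstract}
In this paper, we determine how many pairwise comparisons are needed to make a multi-attribute utility preference robust optimization (UPRO) model accurate to a given precision $\eps$. The decision maker's (DM's) utility function of $m$ attributes is Lipschitz continuous, and we assume neither a parametric form nor independence between the attributes. For a DM who is risk-averse of degree $k\ge2$, meaning that the differences of the utility function alternate in sign up to order $k$, we prove that the optimal number of comparisons has exact order
\[
\eps^{-\max\{(m-1)/(k-1),\;m/k\}}.
\]
When $k<m$, the order is the same if only differences across distinct attributes are signed. In particular, multivariate risk aversion alone gives the order $\eps^{-(m-1)}$ for $m\ge3$. For two attributes it gives $\eps^{-1}\log^2(1/\eps)$, and concavity in each attribute removes the logarithms. The upper bounds are attained by explicit adaptive questionnaires which only compare a sure outcome with a lottery on the best and worst outcomes. The lower bounds allow arbitrary lotteries, and the powers of $1/\eps$ cannot be reduced even for one fixed decision problem. Finally, we show that under a copula structure a number of comparisons nearly linear in $1/\eps$ suffices in every dimension, whereas a design whose outcomes are fixed in advance needs $\Omega(\eps^{-m})$ outcomes.
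\end{abstract}

\section{Introduction}

A utility preference robust optimization (UPRO) model evaluates each decision by the least favourable utility function that agrees with what is known about the decision maker (DM). In the framework of Armbruster and Delage \cite{AD}, this knowledge comes from two sources: qualitative attitudes such as risk aversion, and answers to pairwise comparisons of lotteries. The model is useful only after enough answers have been collected to make the ambiguity set small. Since each answer takes the DM's time, the number of questions is a basic measure of what the approach costs.

The design of questions has been studied mostly for a single attribute or for finitely many parameters. Armbruster and Delage \cite{AD} introduce random utility split schemes. Chen et al.\ \cite{CLX} propose a maximum utility split scheme and establish its convergence. Vayanos et al.\ \cite{VYM} optimize the questions for linear utility functions. Zhang et al.\ \cite{ZGSX} and Wei et al.\ \cite{WLX} develop polyhedral methods for nonlinear univariate utility functions, the latter also for linear multivariate ones. Li and Xu \cite{LX} derive statistical error bounds for parametric multivariate models.

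Wu et al.\ \cite{WZWX} formulate UPRO for nonparametric utility functions of several interacting attributes. Their main model has two attributes and a DM who is multivariate risk-averse in the sense of Richard \cite{Ric}. They approximate the utility function by a piecewise linear function on a grid and, for a given ambiguity set, bound the resulting error by a multiple of the mesh size. Their questionnaire draws a random product grid and asks one question at each gridpoint, and its convergence is observed numerically. They close by asking for an optimal design of the questions, and whether a copula structure makes the approach more efficient. We are not aware of matching upper and lower bounds on the number of questions for their model, even with two attributes.

Some related problems have been treated in approximation theory. A Lipschitz concave function of one variable can be recovered to precision $\eps$ from $O(\eps^{-1/2})$ adaptive evaluations \cite{Rot}, and adaptivity is known to help on some convex classes which are not symmetric \cite{Nov}. Entropy estimates in integral norms are available for univariate $k$-monotone functions \cite{GW} and for multivariate distribution functions \cite{BGL}. The closest result is that of Wei and Yi \cite{WY}. They show that $\Theta(\eps^{-1}\log^2(1/\eps))$ bits, apart from the cost of storing coordinates, are necessary and sufficient to store a bivariate empirical distribution function within $\eps$. An encoder sees the whole function, however, whereas a questionnaire has to discover where to ask.

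In this paper, we find the optimal order of the number of questions for any number of attributes and any degree of risk aversion. The contributions are the following.

First, we construct questionnaires for a DM whose differences across distinct attributes alternate in sign up to order $k<m$. Such a utility function need not be smoother than Lipschitz. Nevertheless, $O(\eps^{-(m-1)/(k-1)})$ questions suffice, with no logarithmic factor. The main steps are the recovery of a coarse grid of $r^m$ values from $O(r^{m-1})$ questions, and a recursion which lowers $m$ and $k$ together.

Second, we treat a DM for whom all differences alternate up to order $k\ge m$, and obtain the bound $O(\eps^{-m/k})$. The case $m=k=2$ is the class in the linear programming reformulation of \cite{WZWX}. There we need $O(\eps^{-1})$ questions, while a grid design needs $\Omega(\eps^{-2})$.

Third, we prove that these orders are optimal. They cannot be improved by more complex lotteries or by randomization. For deterministic questionnaires, it does not help either to know the decision problem beforehand.

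Finally, we show that a copula structure reduces the exponent to one in every dimension, and that this gain is lost entirely if the outcomes are not chosen adaptively.

We proceed as follows. Section~\ref{sec:model} sets up the model and states the main theorem. Sections~\ref{sec:cross} and \ref{sec:degree} construct the questionnaires. Section~\ref{sec:lower} derives the lower bounds and Section~\ref{sec:conc} concludes. The longer proofs are collected in the appendix.

\section{The multi-attribute UPRO model and its elicitation}
\label{sec:model}

We scale the attributes so that all outcomes lie in $T:=[0,1]^m$. A \emph{decision problem} consists of a compact convex set $Z$, a random vector $\xi$ with compactly supported distribution $P$, and a continuous reward function $f(z,\xi)$ with values in $T$. For the true utility function $u^*$ and an ambiguity set $\cU$ containing it, we compare
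\[
\vartheta^*:=\max_{z\in Z}\E_P[u^*(f(z,\xi))]
\]
with
\begin{equation}
\label{eq:upro}
\text{(UPRO)}\qquad \vartheta:=\max_{z\in Z}\,\min_{u\in\cU}\,\E_P[u(f(z,\xi))].
\end{equation}

\begin{assumption}
\label{ass}
All utility functions satisfy $u(\mathbf0)=0$, $u(\one)=1$ and $|u(x)-u(y)|\le L\|x-y\|_1$ on $T$, where $L>1/m$ is a given constant.
\end{assumption}

The value $L=1/m$ is excluded because it leaves only one function. To describe risk attitudes, let $\Delta_hu(x):=u(x+h)-u(x)$. A \emph{difference of order $j$} is a number
\begin{equation}
\label{eq:diff}
\Delta_{t_1e_{i_1}}\cdots\Delta_{t_je_{i_j}}u(x),\qquad t_1,\ldots,t_j>0,
\end{equation}
which involves only points of $T$. We call it a \emph{cross difference} if $i_1,\ldots,i_j$ are distinct.

\begin{definition}[Classes of utility functions]
For $k\ge2$, let $\sV_k$ be the set of utility functions whose differences of order $j$ are nonnegative for odd $j$ and nonpositive for even $j$, for $1\le j\le k$. For $2\le k\le m$, let $\sU_k\supset\sV_k$ be the set for which this is required of cross differences only.
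\end{definition}

The class $\sV_k$ describes risk aversion of degree $k$. Each sign condition expresses a preference for combining good outcomes with bad ones \cite{ERS,TW}, and $k=3$ includes prudence and cross-prudence. The class $\sU_2$ consists of the non-decreasing multivariate risk-averse utility functions \cite{Ric}, which are called conservative in \cite{WZWX}. Its subclass $\sV_2$ adds concavity in each attribute, as in \cite[Assumption 3.2]{WZWX}.

\begin{definition}[Questionnaires]
Let $\sC$ be one of these classes and $u^*\in\sC$. A question presents two lotteries with outcomes in $T$, and the DM names one with the larger expected utility. Either answer is allowed in a tie. A questionnaire selects each question using the earlier answers. If $A_l$ is named over $B_l$ for $l=1,\ldots,M$, the ambiguity set is
\[
\cU:=\{u\in\sC:\ \E[u(A_l)]\ge\E[u(B_l)],\ l=1,\ldots,M\}.
\]
We write $M(\sC,\eps)$ for the least number of questions with which some questionnaire guarantees
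\[
\diam\cU:=\sup_{u,v\in\cU}\|u-v\|_\infty\le\eps
\]
for every $u^*\in\sC$ and every way of breaking ties.
\end{definition}

The next proposition explains why the diameter is the appropriate criterion.

\begin{proposition}
\label{prop:diam}
If $\diam\cU\le\eps$, then in every decision problem each optimal solution $\hat z$ of (\ref{eq:upro}) satisfies
\[
\vartheta^*-\eps\le\vartheta\le\E_P[u^*(f(\hat z,\xi))]\le\vartheta^*.
\]
If $\diam\cU>\eps$, then $\vartheta^*-\vartheta>\eps$ for some $u^*\in\cU$ and some decision problem.
\end{proposition}

\begin{proof}
In the first case, the inner minimum in (\ref{eq:upro}) lies between $\E_P[u^*(f(z,\xi))]-\eps$ and $\E_P[u^*(f(z,\xi))]$ for every $z$. In the second case, choose $u^*,v\in\cU$ and $x\in T$ with $u^*(x)-v(x)>\eps$, and let $f\equiv x$.
\end{proof}

A \emph{standard gamble} compares a sure outcome $x$ with the lottery that gives $\one$ with probability $p$ and $\mathbf0$ otherwise. It reveals whether $u^*(x)\ge p$ or $u^*(x)\le p$. These are the questions used in \cite[Section 7.2]{WZWX}.

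Throughout the paper, logarithms are to base two, and the constants in $O$, $\Omega$ and $\Theta$ depend only on $m$, $k$ and $L$. We can now state the main result.

\begin{theorem}[Optimal number of questions]
\label{thm:main}
Let $m\ge1$, $k\ge2$ and
\[
q:=\max\left\{\frac{m-1}{k-1},\ \frac mk\right\}.
\]
The following statements hold as $\eps\to0$.

(i) $M(\sV_k,\eps)=\Theta(\eps^{-q})$.

(ii) If $k<m$, then $M(\sU_k,\eps)=\Theta(\eps^{-(m-1)/(k-1)})$.

(iii) If $m=2$, then $M(\sU_2,\eps)=\Theta(\eps^{-1}\log^2(1/\eps))$. If $m\ge3$, then $M(\sU_m,\eps)$ is $\Omega(\eps^{-1}\log^2(1/\eps))$ and $O(\eps^{-1}\log^{2m}(1/\eps))$.

\noindent All upper bounds are attained by deterministic questionnaires made of standard gambles.
\end{theorem}

Note that $q=(m-1)/(k-1)$ for $k\le m$ and $q=m/k$ for $k\ge m$. The upper bounds follow from Propositions~\ref{prop:two}, \ref{prop:multi}, \ref{prop:copula} and \ref{prop:degree}, together with Lemma~\ref{lem:gamble} and the inclusion $\sV_k\subset\sU_k$. The lower bounds are given in Theorem~\ref{thm:lower}. Table~\ref{tab} lists the classes considered in \cite{WZWX} and their analogues for more attributes. Its last column comes from Theorem~\ref{thm:fixed}.

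\begin{table}[ht]
\centering
\caption{Number of standard gambles for a multivariate risk-averse DM}
\label{tab}
\begin{tabular}{lccc}
\toprule
& $\sU_2$, adaptive & $\sV_2$, adaptive & Outcomes fixed in advance\\
\midrule
$m=2$ & $\Theta(\eps^{-1}\log^2(1/\eps))$ & $\Theta(\eps^{-1})$ & $\Omega(\eps^{-2})$\\
$m\ge3$ & $\Theta(\eps^{-(m-1)})$ & $\Theta(\eps^{-(m-1)})$ & $\Omega(\eps^{-m})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Adaptive questionnaires for $\sU_k$ -- from bi-attribute to multi-attribute case}
\label{sec:cross}

It is convenient to work with approximate function values. An \emph{$\eta$-measurement} of a function at a point is any number within $\eta$ of its value there. An \emph{$\eps$-procedure} requests measurements adaptively and, whichever admissible numbers are returned, outputs an estimate of the function with uniform error $O(\eps)$. It is charged $1+\max\{0,\log(\eps/\eta)\}$ for an $\eta$-measurement. Its \emph{cost} is the largest possible total charge.

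\begin{lemma}
\label{lem:gamble}
Let $W(\eps)=\eps^{-a}\log^b(1/\eps)$ with $a>0$ and $b\ge0$. Suppose that $\sC$ has an $\eps$-procedure of cost $O(W(\eps))$ for each $\eps\le1/4$. Then $O(W(\eps))$ standard gambles guarantee $\diam\cU\le\eps$.
\end{lemma}

\begin{proof}
Run the procedures for the precisions $2^{-2},2^{-3},\ldots$ in turn. In the round with precision $\eps'$, the previous output places every value $u^*(x)$ in a known interval of length $O(\eps')$. In the first round we use $[0,1]$. A standard gamble halves such an interval, so each measurement takes a number of gambles proportional to its charge. Stop when the guaranteed error is at most $\eps/2$. The costs of all rounds add up to $O(W(\eps))$. Every $u\in\cU$ could have given the same answers, and therefore lies within $\eps/2$ of the last output.
\end{proof}

We also need a simple fact about one variable. For a non-decreasing function $g$ on $[0,1]$, a \emph{$\tau$-partition} is a finite set containing $0$ and $1$ such that $g$ increases by at most $4\tau$ between neighbouring points. Observe that $(\tau/2)$-measurements on a $\tau$-partition determine $g$ within $5\tau$.

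\begin{lemma}
\label{lem:part}
Let $g:[0,1]\to[0,\mu]$ be non-decreasing.

(i) Given a $\tau$-partition and $(\tau/2)$-measurements on it, one can extract a $\tau$-partition with at most $\mu/\tau+1$ intervals without further measurements.

(ii) If $g$ is $\Lambda$-Lipschitz, such a partition can be found from $O((1+\mu/\tau)\log(2+\Lambda/\tau))$ measurements of tolerance $\tau/2$.
\end{lemma}

\begin{proof}
Part (i). Repeatedly delete an interior point whose two neighbours have measurements differing by at most $3\tau$. The set remains a $\tau$-partition. At the end, $g$ increases by more than $2\tau$ over any two adjacent intervals, which gives the bound.

Part (ii). Starting from $[0,1]$, bisect every interval whose measured increment exceeds $3\tau$. A bisected interval has true increment above $2\tau$. Hence its length exceeds $2\tau/\Lambda$, and there are at most $\mu/(2\tau)$ bisected intervals of each length. The endpoints form a $\tau$-partition, to which we apply Part (i).
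\end{proof}

For $1\le k\le d$, let $\sG_{d,k}$ be the set of nonnegative functions on $[0,1]^d$ whose cross differences of orders $1,\ldots,k$ are nonnegative. If $u^*\in\sU_k$, then
\begin{equation}
\label{eq:reflect}
G(x):=1-u^*(\one-x)
\end{equation}
belongs to $\sG_{m,k}$, is $L$-Lipschitz and is at most $1$. Measuring $G$ is the same as measuring $u^*$, so we work with $G$ in the rest of this section.

\subsection{Bi-attribute case}

Our construction for two attributes uses the dyadic strips of the data structure in \cite[Section 2]{WY}. The additional point is that the values can be elicited in an order in which each one costs a bounded number of questions.

\begin{proposition}
\label{prop:two}
For $m=2$ and $\sC=\sU_2$, one can guarantee $\diam\cU\le\eps$ with $O(\eps^{-1}\log^2(1/\eps))$ standard gambles.
\end{proposition}

\begin{proof}
Let $\tau:=\eps/\log(1/\eps)$, and let $N=2^H$ be the least power of two with $N\ge L/\tau$. All measurements of $G$ have tolerance $\tau/4$. A value already known within $O(\tau)$ can thus be measured with $O(1)$ gambles. Starting from $G(0,0)=0$ and moving in steps of $1/N$, we measure $G$ along the bottom, left and right edges of $T$ with $O(N)$ gambles.

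For a dyadic interval $I=[a,b]$ with $|I|\ge1/N$, the function $g_I(y):=G(b,y)-G(a,y)$ is non-decreasing with values in $[0,L|I|]$. We construct a $\tau$-partition $Y_I$ for $g_I$ with at most $L|I|/\tau+1$ intervals, such that $G(a,y)$ and $G(b,y)$ have been measured for all $y\in Y_I$. For $I=[0,1]$, apply Lemma~\ref{lem:part}(i) to the multiples of $1/N$.

Suppose that $Y_I$ is available and $|I|\ge2/N$, and let $c$ be the midpoint of $I$. Since $g_I=g_{[a,c]}+g_{[c,b]}$, the set $Y_I$ is a $\tau$-partition for both summands. For neighbours $y<y'$ in $Y_I$ we therefore have
\[
0\le G(c,y')-G(a,y')-G(c,y)+G(a,y)\le4\tau .
\]
The value $G(c,0)$ has been measured. Moving upwards through $Y_I$, we can measure each $G(c,y')$ with $O(1)$ gambles. Lemma~\ref{lem:part}(i) then yields $Y_{[a,c]}$ and $Y_{[c,b]}$.

Each of the $H$ levels takes $O(N)$ gambles, so the total is $O(\eps^{-1}\log^2(1/\eps))$. If $x$ is a multiple of $1/N$, then $G(x,y)$ is the sum of $G(0,y)$ and at most $H+1$ terms $g_I(y)$, each known within $O(\tau)$. By Lipschitz continuity, $G$ is known on $T$ within $O(H\tau)=O(\eps)$. As in Lemma~\ref{lem:gamble}, this gives $\diam\cU=O(\eps)$, and we rescale $\eps$.
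\end{proof}

\subsection{Multi-attribute case}

We now turn to $k<m$. Every additive non-decreasing utility function belongs to $\sU_k$, so the sign conditions provide no extra smoothness in any single attribute. What they do provide is that a cross difference of order $k-1$ is monotone in the remaining attributes. At least two attributes remain, and a monotone function of two variables can be recovered by following its level curves. This saves one dimension on a grid of the right size.

\begin{lemma}[Recovery on a coarse grid]
\label{lem:grid}
Let $2\le k<d$ and $r\ge1$ be integers, and let $G\in\sG_{d,k}$ satisfy $G\le r^{k-1}\eps$. On any product grid with at most $r+1$ points per axis, all values of $G$ can be estimated within $O(\eps)$ at cost $O(r^{d-1})$. The constants depend only on $d$.
\end{lemma}

The proof is given in Appendix~\ref{app:grid}. For $k\ge3$ the grid has only about $\eps^{-1/(k-1)}$ points per axis, which is too few for interpolation. We express the remainder through increments of $G$ across thin slabs. Each increment is a small function in $\sG_{d-1,k-1}$ and is elicited recursively on a grid adapted to it.

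\begin{proposition}
\label{prop:multi}
Let $2\le k<d$ and $0<\eps\le\mu$. Consider the $\Lambda$-Lipschitz functions $G\in\sG_{d,k}$ with $G\le\mu$, and put
\begin{equation}
\label{eq:nl}
n:=\mu/\eps,\qquad\lambda:=\log\big(2+(\mu+\Lambda)/\eps\big).
\end{equation}
These functions have an $\eps$-procedure of cost
\[
O\big(n^{(d-1)/(k-1)}+n\lambda^{4k}\big),
\]
with constants depending only on $d$.
\end{proposition}

The proof is given in Appendix~\ref{app:multi}. Take $d=m$, $\mu=1$ and $\Lambda=L$. The first exponent exceeds one, so the second term is of lower order. Lemma~\ref{lem:gamble} now gives the upper bound in Theorem~\ref{thm:main}(ii), and hence that in Theorem~\ref{thm:main}(i) for $k<m$. The Lipschitz modulus enters only through the lower order term.

\subsection{Utility functions with a copula structure}

For $u^*\in\sU_m$, the function (\ref{eq:reflect}) is the distribution function of a probability measure on $T$. By Sklar's theorem, it is a copula composed with univariate functions. Here we mean a copula in the probabilistic sense; the utility copulas of Abbas \cite{Abb} need not satisfy the sign conditions.

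\begin{proposition}
\label{prop:copula}
Let $d\ge1$ and $0<\eps\le\mu$. With the notation (\ref{eq:nl}), the $\Lambda$-Lipschitz functions $G\in\sG_{d,d}$ with $G\le\mu$ have an $\eps$-procedure of cost $O(n\lambda^{2d})$.
\end{proposition}

The proof is given in Appendix~\ref{app:copula}. With Proposition~\ref{prop:two}, this establishes the upper bounds in Theorem~\ref{thm:main}(iii).

\section{Adaptive piecewise polynomial approximation for $\sV_k$}
\label{sec:degree}

It remains to treat $\sV_k$ for $k\ge m$. We use adaptive subdivision in the manner of Birman and Solomjak \cite{BS}. Three matters need attention. The refinement rule must be computable from a few utility values. The higher derivatives may be unbounded near the boundary of $T$. Moreover, when $k=m$, counting the cells one level at a time would lose a logarithmic factor.

For a box $Q$ with lowest corner $a$ and highest corner $a+h$, define
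\begin{equation}
\label{eq:omega}
\omega(Q):=\big|\Delta_h^{k-1}u^*(a-(k-1)h)\big|-\big|\Delta_h^{k-1}u^*(a+h)\big| .
\end{equation}
This involves $2k$ points on the extended diagonal of $Q$. They lie in $T$ for all the boxes used below. Let $\eps\le1/4$.

\medskip
\hrule\smallskip
\noindent\textbf{Algorithm 1}
\smallskip\hrule\smallskip
\noindent\textbf{Initialization.} Put $r:=\eps^{-1/k}$, $\rho(t):=\min\{t,1-t\}$ and $\ell(t):=\rho(t)^{1-1/k}/r$. Set $t_0:=\eps$ and $t_{j+1}:=t_j+\ell(t_j)/(4k)$, stopping at the first point which is at least $1-\eps$. The initial cells are all products of $m$ intervals $[t_j,t_{j+1}]$.
\begin{enumerate}
\item For each untreated cell $Q$, compute $\omega(Q)$ within $\eps$ from $2k$ measurements of tolerance $2^{-k}\eps$.
\item If the result exceeds $2\eps$, cut $Q$ into $2^m$ congruent cells and return these to Step 1. Otherwise take $\eps$-measurements on the equispaced grid of $k^m$ points in $Q$, and interpolate them by a polynomial of degree less than $k$ in each variable.
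\item Outside $[\eps,1-\eps]^m$, use the estimate at the nearest point of that cube.
\end{enumerate}
\hrule\medskip

\begin{proposition}
\label{prop:degree}
Let $k\ge\max\{m,2\}$. Algorithm 1 is an $\eps$-procedure for $\sV_k$ of cost $O(\eps^{-m/k})$.
\end{proposition}

The proof is given in Appendix~\ref{app:degree}. For $m=k=2$, the rule simply compares the utility gained on the diagonal step before a cell with that gained on the step after it.

\section{Lower bounds for the number of questions}
\label{sec:lower}

We follow the classical method of adding disjoint bumps to a fixed function. For $k<m$, bumps spread over all of $T$ do not give the right exponent. We instead concentrate the derivatives of order $k$ near a hyperplane, where taller bumps can then be placed.

Write $\sigma(x):=x_1+\cdots+x_m$. Fix a smooth function $\phi:\R^m\to[0,1]$ with $\phi(\mathbf0)=1$ and support in $(-1,1)^m$.

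\begin{lemma}
\label{lem:bump}
There is a constant $\gamma>0$ with the following property. Let $0<h<1$, and let $b_1,\ldots,b_N$ be points such that the cubes $b_j+(-h,h)^m$ are disjoint and lie in $T$. There is a function $u_0$ such that
\begin{equation}
\label{eq:family}
u_\theta(x):=u_0(x)+\gamma h^p\sum_{j=1}^N\theta_j\,\phi\Big(\frac{x-b_j}{h}\Big)
\end{equation}
belongs to $\sV_k$ for all $\theta\in[-1,1]^N$, in each of the following cases:

(a) $p=k$;

(b) $p=k-1$ and $\sigma(b_1)=\cdots=\sigma(b_N)$.

\noindent In both cases $u_0$ is a strictly increasing function of $\sigma(x)$. In case (a) it does not depend on $h$ or on the points $b_j$.
\end{lemma}

The proof is given in Appendix~\ref{app:bump}. For small $\eps$ we define $h$ by $\gamma h^p=3\eps$ and choose the points as follows.

If $k\le m$, we use case (b) on the hyperplane $\sigma=1$. The first $m-1$ coordinates of the points run through a grid of spacing $2h$ in $[1/(2m),1/m]^{m-1}$, so $N=\Omega(h^{-(m-1)})$. If $k>m$, we use case (a) with $N=\Omega(h^{-m})$ cubes inside a fixed cube $[0,\beta]^m$ on which $u_0<1/2$. In both cases,
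\begin{equation}
\label{eq:N}
N=\Omega(\eps^{-q}).
\end{equation}

\subsection{Lower bound for the ambiguity set}

\begin{theorem}[Arbitrary questions]
\label{thm:lower}
The lower bounds of Theorem~\ref{thm:main} hold. They remain valid for randomized questionnaires which ask arbitrary yes-or-no questions about $u^*$ and achieve $\diam\cU\le\eps$ with probability at least $1/2$ for each $u^*$.
\end{theorem}

\begin{proof}
Suppose that $\sC$ contains $2^N$ functions at mutual distances greater than $\eps$. Some realization of the random choices succeeds for at least half of them, and no two of these give the same answers. Hence at least $N-1$ questions are needed. The functions (\ref{eq:family}) with $\theta\in\{-1,1\}^N$ are at mutual distance $6\eps$, so (\ref{eq:N}) proves Parts (i) and (ii).

For Part (iii) we use the following result of Wei and Yi \cite[Theorem 3.2]{WY}, whose point sets are the binary nets of their Definition 3.3. For every large power of two $n$, there are $2^{\Omega(n\log n)}$ subsets of the $n\times n$ grid, each with one point in every row and column, such that the counts of any two of them differ by $\Omega(\log n)$ on some axis-parallel rectangle.

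Spread mass $1/n$ uniformly over the grid cell of each point. The resulting distribution functions $C$ on $[0,1]^2$ are copulas at mutual distances $\Omega(n^{-1}\log n)$. For a small constant $\kappa>0$, the functions
\[
(1-\kappa)\sigma(x)/m+\kappa\big(x_1+x_2-C(x_1,x_2)\big)
\]
belong to $\sU_m$. They are more than $\eps$ apart for a suitable $n=\Theta(\eps^{-1}\log(1/\eps))$, which proves the bound.
\end{proof}

\subsection{Lower bound for the optimal solution}

A small diameter serves all decision problems at once. One might expect a single problem, known in advance, to need far fewer questions. The next theorem shows that this fails in the worst case.

\begin{theorem}[One decision problem]
\label{thm:single}
For each $m\ge1$ and $k\ge2$, there is a decision problem, independent of $\eps$, with the following property. Any deterministic questionnaire which returns an $\eps$-optimal decision for every $u^*\in\sV_k$ needs $\Omega(\eps^{-q})$ comparisons. This holds even if the DM reports the exact difference of the two expected utilities. For $k\le m$, one may take the riskless allocation problem
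\begin{equation}
\label{eq:budget}
\max\{u^*(z):\ z\ge0,\ z_1+\cdots+z_m\le1\}.
\end{equation}
\end{theorem}

\begin{proof}
For $k\le m$, use (\ref{eq:budget}). For $k>m$, let $Z=[0,\beta]^m$ and take two equally likely scenarios. The reward is $z$ in the first scenario. In the second it is the point $t\one$ with $u_0(t\one)=1-u_0(z)$, which depends continuously on $z$ and lies outside $Z$. In both problems, the expected utility under $u_\theta$ has the form
\[
V_\theta(z)=V_0(z)+3\pi\eps\sum_{j=1}^N\theta_j\,\phi\Big(\frac{z-b_j}{h}\Big),\qquad\pi\in\{1,1/2\},
\]
and every $b_j$ maximizes $V_0$ over the feasible set.

Run a questionnaire with at most $N-2$ questions against $u_0$, and let $\hat z$ be its decision. For each question, requiring $u_\theta$ and $u_0$ to give the same difference of expected utilities is a homogeneous linear equation in $\theta$. So is the requirement $V_\theta(\hat z)=V_0(\hat z)$. These at most $N-1$ equations have a nonzero solution. Scale it so that $\theta_j=\|\theta\|_\infty=1$ for some $j$. A DM with utility function $u_\theta$ can give the same answers and receive the decision $\hat z$, although $V_\theta(b_j)-V_\theta(\hat z)\ge3\eps/2$. The claim follows from (\ref{eq:N}).
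\end{proof}

\subsection{Outcomes fixed in advance}

The design of \cite[Section 7.2]{WZWX} adapts the probability in each standard gamble, but draws the sure outcomes before any answer is given. We now quantify the price of this restriction.

\begin{theorem}[Nonadaptive outcomes]
\label{thm:fixed}
Suppose that all lotteries are supported on a set of at most $n$ outcomes which is selected, possibly at random, before the first answer. The probabilities and the number of questions are unrestricted. If $\diam\cU\le\eps$ with probability greater than $1/2$ for every $u^*\in\sC$, then $n=\Omega(\eps^{-m/(k-1)})$ for $\sC=\sV_k$, and $n=\Omega(\eps^{-m})$ for $\sC=\sU_k$, $2\le k\le m$.
\end{theorem}

\begin{proof}
The cube $T$ contains $2n$ disjoint open cubes of side $2h$, where $h=\Omega(n^{-1/m})$. One of them, say $Q$, contains no selected outcome with probability at least $1/2$. Therefore any two members of $\sC$ which agree outside $Q$ must be within $\eps$ of each other.

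For $\sV_k$, Lemma~\ref{lem:bump}(b) with $N=1$ gives two such functions at distance $2\gamma h^{k-1}$.

For $\sU_k$, let $t_i(x_i)$ be the continuous function which falls linearly from $1$ to $0$ across the $i$th side of $Q$ and is constant on either side of it. The functions $C_\pm(t):=\prod_it_i\pm\prod_it_i(1-t_i)$ are copulas, with densities $1\pm\prod_i(1-2t_i)$. Put
\[
u_\pm(x):=(1-\kappa h)\,\sigma(x)/m+\kappa h\big(1-C_\pm(t_1(x_1),\ldots,t_m(x_m))\big).
\]
These functions are $(1/m+\kappa/2)$-Lipschitz, and they belong to $\sU_m\subset\sU_k$ for a small constant $\kappa$. They agree outside $Q$ and differ by $2\kappa4^{-m}h$ at its centre.
\end{proof}

\begin{remark}
(i) Under monotonicity and Assumption~\ref{ass} alone, the number of questions is $\Theta(\eps^{-m})$. A uniform grid and Lemma~\ref{lem:gamble} give the upper bound, and bumps of height proportional to $h$ added to $\sigma/m$ give the lower bound. For $m\ge3$, multivariate risk aversion is therefore worth exactly one attribute, and concavity in each attribute brings no further reduction in order.

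(ii) A questionnaire of length $M$ covers the class by at most $2^M$ ambiguity sets, and the proof of Theorem~\ref{thm:lower} exhibits packings. Hence Theorem~\ref{thm:main}(i) and (ii) also give the exact order of the metric entropy of these classes in the uniform norm.

(iii) Suppose that each answer is wrong independently, with probability at most a constant below $1/2$. Repeating every gamble and taking the majority preserves the upper bounds with probability $1-\eps$, at the price of a factor $O(\log(1/\eps))$ which also depends on that constant.
\end{remark}

\section{Concluding remarks}
\label{sec:conc}

We have determined the order of the number of pairwise comparisons that a multi-attribute UPRO model requires under risk aversion of any degree. Standard gambles are as efficient as any other questions, provided that their sure outcomes are chosen adaptively. The results also put a value on each behavioural assumption. With three attributes, for example, monotonicity leads to order $\eps^{-3}$, multivariate risk aversion to $\eps^{-2}$, and risk aversion of degree three to $\eps^{-1}$.

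Several points are left open. We have not determined the power of the logarithm for $\sU_m$ when $m\ge3$. Our constants grow with $m$ and $k$ and have not been optimized, and we have not tested the questionnaires numerically, so their performance for a small number of questions is unknown. The results concern elicitation and do not remove the nonconvexity of the outer maximization in (\ref{eq:upro}). It would also be useful to know whether the simple rule of always asking at the outcome with the widest remaining utility range attains the orders of Theorem~\ref{thm:main}.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:grid}}
\label{app:grid}

\emph{Step 1. Decomposition into dyadic boxes.}
Let $R$ be the least power of two with $R\ge r+1$. Number the gridpoints on each axis $1,\ldots,R$ in non-decreasing order, repeating the last one if necessary. Regard $G$ as a function on $\{1,\ldots,R\}^d$, and set $G=0$ at the points of $\{0,\ldots,R\}^d$ which have a zero coordinate. Cross differences of order at most $k$ remain nonnegative. Indeed, each of them is zero, an original value of $G$, or an original cross difference of no higher order.

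Let $S$ be a set of coordinates, $B_S$ a box in these coordinates and $y$ a value of the others. We write $\Delta G(B_S;y)$ for the cross difference over $B_S$ at $y$, and $\Delta G(B)$ when all coordinates are involved. Cross differences are additive in the box, and $G(x)=\Delta G(\prod_i[0,x_i])$.

The binary expansion of $x_i$ splits $[0,x_i]$ into dyadic intervals of distinct lengths. Thus $G(x)$ is a sum of terms $\Delta G(B)$ over dyadic boxes, with at most one box of each \emph{shape} $(2^{s_1},\ldots,2^{s_d})$. For a given shape, put
\[
s:=\max_is_i,\qquad\delta:=\eps/(s+1)^{d+1}.
\]
At most $d(s+1)^{d-1}$ shapes have a given value of $s$, so the sum of $\delta$ over all shapes is $O(\eps)$. It therefore suffices, for each shape, to estimate $\Delta G(B)$ within $O(\delta)$ for all dyadic boxes of that shape.

\smallskip
\noindent\emph{Step 2. Reduction to monotone functions of two variables.}
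Fix a shape, and permute the coordinates so that $s_d=s$. Let $S:=\{1,\ldots,k-1\}$. Since $k<d$, the coordinates $d-1$ and $d$ are not in $S$. For each dyadic box $B_S$ of shape $(2^{s_i})_{i\in S}$ and each $y\in\{0,\ldots,R\}^{d-k-1}$, define
\[
A(a,b):=\Delta G(B_S;y,a,b),\qquad a,b\in\{0,\ldots,R\}.
\]
The sign conditions of orders $k-1$ and $k$ show that $A$ is non-decreasing in both variables and that
\[
0\le A\le\nu(B_S):=\Delta G(B_S;R,\ldots,R).
\]
By additivity,
\begin{equation}
\label{eq:mass}
\sum_{B_S}\nu(B_S)=G(R,\ldots,R)\le R^{k-1}\eps .
\end{equation}
Each $\Delta G(B)$ is a signed sum of $2^{d-k+1}$ numbers $A(a,b)$ in which $b$ is a multiple of $2^s$. We only need to estimate these numbers within $O(\delta)$.

\smallskip
\noindent\emph{Step 3. Recovery of one function $A$.}
A $\delta$-measurement of $A$ is obtained from $2^{k-1}$ measurements of $G$ of tolerance $2^{1-k}\delta$. To \emph{test} a square or a segment, take $\delta$-measurements of $A$ at its lowest and highest points. The set \emph{fails} if the measured increase exceeds $3\delta$, and \emph{passes} otherwise. By monotonicity, $A$ is known within $4\delta$ on a set which passes. Across a set which fails, $A$ increases by more than $\delta$.

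First test $[0,R]^2$. Cut each failing square of side greater than $2^s$ into four squares and test these. For each failing square of side $2^s$, test its two edges parallel to the $a$-axis. Bisect each failing segment of length greater than one and test the halves. No set is tested twice. At the end, every integer point with $b$ a multiple of $2^s$ has been measured or lies in a set which passes.

Write $\nu=\nu(B_S)$. We count failures by the usual diagonal argument for monotone functions (cf.\ \cite{Pap}). The squares of side $2^{-l}R$ form fewer than $2^{l+1}$ diagonal chains. In a chain, the highest corner of each square is the lowest corner of the next, so at most $\nu/\delta$ of its squares fail. Summing over $2^l\le2^{-s}R$ shows that at most $4\cdot2^{-s}R\,\nu/\delta$ squares fail.

The segments lie on $2^{-s}R+1$ lines and have $s+1$ possible lengths. For each line and each length, at most $\nu/\delta$ of them fail. Every failure causes at most four further tests. The number of tests is therefore
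\[
O\big(1+(s+1)2^{-s}R\,\nu/\delta\big).
\]

\smallskip
\noindent\emph{Step 4. Total cost.}
There are at most $R^{k-1}$ boxes $B_S$ and $(R+1)^{d-k-1}$ vectors $y$. By (\ref{eq:mass}) and the inequality $2^{-s}R\ge1$, one shape takes
\[
O\Big(R^{d-k-1}\big[R^{k-1}+(s+1)2^{-s}R\cdot R^{k-1}(s+1)^{d+1}\big]\Big)
=O\big(R^{d-1}2^{-s}(s+1)^{d+2}\big)
\]
tests. Each test is charged $O(s+1)$. Summing over the shapes gives the cost
\[
O\Big(R^{d-1}\sum_{s\ge0}2^{-s}(s+1)^{2d+2}\Big)=O(r^{d-1}).\eqno\Box
\]

\subsection{Proof of Proposition~\ref{prop:multi}}
\label{app:multi}

We use induction on $k$, for all $d>k$ simultaneously.

\smallskip
\noindent\emph{Step 1. A fine grid adapted to $G$.}
For each $i$, let $g_i(t)$ be the value of $G$ when the $i$th coordinate is $t$ and all others are $1$. Lemma~\ref{lem:part}(ii) yields an $\eps$-partition for $g_i$ with at most $n+1$ intervals, at cost $O(n\lambda)$. Let $N=2^H$ be the least power of two with $N\ge n+1$. Then $N\le4n$ and $H=O(\lambda)$. Repeating points if necessary, write the partition as $0=t^i_0\le\cdots\le t^i_N=1$.

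For an interval $I=[a,b]$ with integer endpoints in $[0,N]$, define
\[
G_{i,I}(y):=G(t^i_b,y)-G(t^i_a,y),\qquad y\in[0,1]^{d-1},
\]
where the first argument stands for the $i$th coordinate. This function is $2\Lambda$-Lipschitz and belongs to $\sG_{d-1,k-1}$. In particular it is non-decreasing, so
\begin{equation}
\label{eq:slab}
0\le G_{i,I}\le g_i(t^i_b)-g_i(t^i_a)\le4\eps|I| .
\end{equation}
The same argument shows that rounding all coordinates of a point down to the partitions changes $G$ by at most $4d\eps$. It suffices to estimate $G$ on the resulting fine grid.

\smallskip
\noindent\emph{Step 2. The coarse grid.}
Put $J:=\lceil H/(k-1)\rceil\le H$ and $r:=2^J$. Then
\[
N\le r^{k-1}\le2^{k-1}N .
\]
The indices divisible by $N/r$ define a grid with at most $r+1$ points per axis. Since $G\le n\eps\le r^{k-1}\eps$, Lemma~\ref{lem:grid} estimates $G$ on this grid within $O(\eps)$, at cost $O(r^{d-1})=O(n^{(d-1)/(k-1)})$. If $k=2$, then $r=N$ and we are done.

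\smallskip
\noindent\emph{Step 3. The remainder.}
Let $k\ge3$. Move a point of the fine grid to the coarse grid by rounding its indices down, one coordinate at a time. By binary expansion, the change of $G$ in coordinate $i$ is a sum of values of functions $G_{i,I}$. This sum contains at most one dyadic interval $I$ of each length $2^{-j}N/r$, where $1\le j\le H-J$.

For each $i$, each such $j$ and each of the $2^jr$ dyadic intervals of that length, apply the induction hypothesis to $G_{i,I}$ with the bound (\ref{eq:slab}) and the precision $\eps_j:=\eps/j^2$. The total error at any point is $O(\sum_j\eps_j)=O(\eps)$.

In these calls, the parameter $n$ is replaced by
\[
n_j:=4j^22^{-j}N/r\ge4 ,
\]
and the parameter $\lambda$ by a number which is $O(\lambda)$, because $j\le H$. An $\eta$-measurement of $G_{i,I}$ takes two $(\eta/2)$-measurements of $G$. Charging these relative to $\eps$ instead of $\eps_j$ multiplies the cost by $O(j)$. With $q':=(d-2)/(k-2)$, the total cost of the calls is
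\begin{equation}
\label{eq:rec}
O\Big(\sum_{j=1}^{H-J}j\,2^jr\,\big(n_j^{q'}+n_j\lambda^{4k-4}\big)\Big).
\end{equation}
We have $(N/r)^{q'}\le r^{(k-2)q'}=r^{d-2}$, and $q'>1$ because $d>k$. The first part of (\ref{eq:rec}) is therefore
\[
O\Big(r^{d-1}\sum_{j\ge1}j^{1+2q'}2^{-(q'-1)j}\Big)=O(r^{d-1}).
\]
The second part is $O(N\lambda^{4k-4}\sum_{j\le H}j^3)=O(n\lambda^{4k})$. This closes the induction. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:copula}}
\label{app:copula}

We show by induction on $d$ that $O(n\lambda^{2d-1})$ measurements suffice, each of tolerance $\Omega(\eps/\lambda^{d-1})$. Each is then charged $O(\lambda)$, which gives the result. For $d=1$, use Lemma~\ref{lem:part}(ii).

For $d\ge2$, carry out Step 1 of Appendix~\ref{app:multi} for the first coordinate. Up to an error of $4\eps$, the value $G(x_1,y)$ is the sum of $G(0,y)$ and terms $G_{1,I}(y)$, with at most one dyadic interval $I$ of each length $1,2,\ldots,N$. All these functions of $y$ belong to $\sG_{d-1,d-1}$. Estimate $G(0,\cdot)$ and every dyadic $G_{1,I}$ with precision $\eps':=\eps/(H+2)$. The total error is $O(\eps)$.

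We use the bound $\mu$ for $G(0,\cdot)$ and the bounds (\ref{eq:slab}) for the other functions. The ratios of these bounds to $\eps'$ are at least one, and they add up to
\[
(H+2)\big(n+4N(H+1)\big)=O(n\lambda^2).
\]
The logarithmic parameter of each call is $O(\lambda)$. The induction hypothesis now gives $O(n\lambda^2\cdot\lambda^{2d-3})$ measurements of tolerance $\Omega(\eps'/\lambda^{d-2})$, as required. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:degree}}
\label{app:degree}

For an interval or a box $Q$, let $Q^*$ be its concentric enlargement by the factor $2k+1$.

\smallskip
\noindent\emph{Step 1. The initial mesh.}
On $[\eps,1-\eps]$ we have $\ell\le\rho$. For an initial interval $I=[t_j,t_{j+1}]$, every point of $I^*$ is thus within $(k+1)|I|\le\rho(t_j)/2$ of $t_j$. Hence $I^*\subset(0,1)$ and
\begin{equation}
\label{eq:mesh}
|I|=\Theta(\ell(t))\quad\text{for all }t\in I^* .
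\end{equation}
It follows that each point lies in $O(1)$ of the intervals $I^*$, and that the number of intervals is $O(\int_0^1dt/\ell(t))=O(r)$. There are therefore $O(r^m)$ initial cells. If $Q$ arises from an initial cell $R$ by repeated subdivision, then $Q^*\subset R^*\subset T$, so (\ref{eq:omega}) is well defined. We prove two claims about all such boxes $Q$, including the initial cells.

\begin{itemize}
\item[(A)] On $Q$, the function $u^*$ is within $\omega(Q)$ of a polynomial of degree less than $k$.
\item[(B)] Only $O(r^m)$ boxes have $\omega(Q)>\eps$.
\end{itemize}

These claims imply the proposition. A cell which is cut has $\omega(Q)>\eps$. By (B), the algorithm treats $O(r^m)=O(\eps^{-m/k})$ cells, each at cost $O(1)$. A final cell has $\omega(Q)\le3\eps$. The interpolation operator reproduces polynomials of degree less than $k$, and its norm depends only on $m$ and $k$. By (A), the error on the cell is $O(\eps)$. Step 3 of the algorithm adds at most $mL\eps$.

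Put $F:=1-u^*$. We may assume that $F$ is smooth. Indeed, let $\chi$ be a smooth density supported in the interior of $T$. The functions $\int F((1-\eta)x+\eta y)\chi(y)\,dy$ are smooth on $T$ and converge uniformly to $F$ as $\eta\to0$, and both claims pass to uniform limits. These functions retain the only properties of $F$ that we use:
\begin{equation}
\label{eq:F}
0\le F\le1,\qquad|\partial_iF|\le L,\qquad(-1)^{|\alpha|}\partial^\alpha F\ge0\quad\text{for }|\alpha|\le k .
\end{equation}

\smallskip
\noindent\emph{Step 2. Proof of (A).}
Let $Q$ have corners $a$ and $a+h$, and define
\[
D:=(-h\cdot\nabla)^{k-1}F=\sum_{|\alpha|=k-1}\frac{(k-1)!}{\alpha!}\,h^\alpha\,|\partial^\alpha F| .
\]
By (\ref{eq:F}), each summand is non-increasing in every coordinate. The number $|\Delta_h^{k-1}F(x)|$ is a weighted average of $D$ over the segment from $x$ to $x+(k-1)h$. For $y\in Q$ we have $y-kh\le a-(k-1)h$ and $y+kh\ge a+kh$. Consequently,
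\begin{equation}
\label{eq:sandwich}
D(a)-D(a+h)\le\omega(Q)\le D(y-kh)-D(y+kh)\qquad\text{for all }y\in Q .
\end{equation}
Apply Taylor's formula at $a$ with Lagrange remainder of order $k-1$. It shows that on $Q$, the function $F$ differs from its Taylor polynomial of degree $k-1$ by at most
\[
\sum_{|\alpha|=k-1}\frac{h^\alpha}{\alpha!}\big(|\partial^\alpha F(a)|-|\partial^\alpha F(a+h)|\big)\le D(a)-D(a+h).
\]
This proves (A).

\smallskip
\noindent\emph{Step 3. Counting within one initial cell.}
For an initial cell $R$ with diagonal vector $h_R$, put
\[
W_R:=\frac1{|R|}\int_{R^*}\big|(h_R\cdot\nabla)^kF\big|\,dx .
\]
We show that $R$ contains $O(W_R/\eps)$ boxes with $\omega(Q)>\eps$. This is a weak-type estimate of the kind proved for functions of bounded variation in \cite{CDPX}. Here (\ref{eq:sandwich}) reduces it to one dimension.

Rescale the coordinates so that $R=[0,1]^m$. Let $w$ equal $|(\one\cdot\nabla)^kF|$ on $R^*$ and $0$ elsewhere, so that $\int w=W_R$. By (\ref{eq:sandwich}), a box of side $s\in\{1,\frac12,\frac14,\ldots\}$ with $\omega(Q)>\eps$ is contained in
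\[
E_s:=\Big\{y\in\R^m:\ \int_{-ks}^{ks}w(y+t\one)\,dt>\eps s^{1-k}\Big\}.
\]
Since $k\ge m$, the number of these boxes is at most
\[
\sum_ss^{-m}|E_s|\le\sum_ss^{-k}|E_s| .
\]

Write $y=(y',0)+t\one$, which is a change of variables with unit Jacobian. Fix $y'$, and let $\nu$ be the finite measure on the $t$-axis with density $w((y',0)+t\one)$. Call a dyadic interval $I$ of length at most one \emph{heavy} if
\[
\nu(I)>\eps|I|^{1-k}/(2k+1).
\]
An interval of length $2ks$ is covered by $2k+1$ dyadic intervals of length $s$ which meet it. Thus each point of $E_s$ on this line is within $ks$ of a heavy interval of length $s$. The line therefore contributes at most $(2k+1)\sum_{I\text{ heavy}}|I|^{1-k}$ to $\sum_ss^{-k}|E_s|$.

As $\nu$ is finite and $k\ge2$, the lengths of heavy intervals are bounded away from zero. Every heavy interval hence contains a minimal heavy interval. The values $|I|^{1-k}$ decrease by a factor of at least two at each passage to a parent, and the minimal heavy intervals have disjoint interiors. It follows that
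\[
\sum_{I\text{ heavy}}|I|^{1-k}\le2\sum_{I\text{ minimal heavy}}|I|^{1-k}\le\frac{2(2k+1)}{\eps}\,\nu(\R).
\]
Integration over $y'$ gives the bound $O(W_R/\eps)$.

\smallskip
\noindent\emph{Step 4. Summing over the initial cells.}
Return to the original coordinates. By (\ref{eq:mesh}) and the bounded overlap of the boxes $R^*$,
\begin{equation}
\label{eq:sumW}
\sum_RW_R=O\Big(r^{m-k}\sum_{|\alpha|=k}\int_T\prod_{i=1}^m\rho(x_i)^{(\alpha_i-1)(1-1/k)}\,|\partial^\alpha F|\,dx\Big).
\end{equation}
We show that each integral is $O(1)$. If a smooth function $g$ on $[0,1]$ satisfies $(-1)^jg^{(j)}\ge0$ for $0\le j\le n$, where $n\ge1$, then all terms in its Taylor expansion from $1$ to $0$ are nonnegative. Hence
\begin{equation}
\label{eq:moment}
\int_0^1t^{n-1}|g^{(n)}(t)|\,dt\le(n-1)!\,g(0).
\end{equation}

Fix $\alpha$ and let $S:=\{i:\alpha_i\ge1\}$. For $i\notin S$, the weight $\rho(x_i)^{-(1-1/k)}$ is integrable. It thus suffices to bound the integral over $x_S$ uniformly in the other coordinates. Put $\beta_i:=\alpha_i-1$ for $i\in S$.

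If $\beta=0$, the remaining weight is $1$. Applying (\ref{eq:moment}) in each coordinate of $S$ bounds the integral by $\sup F\le1$.

If $\beta\ne0$, then $\rho(x_i)\le x_i\le1$ and $\sum_i\beta_i/k\le1$ give
\[
\prod_{i\in S}\rho(x_i)^{\beta_i(1-1/k)}\le x_S^\beta\prod_{i\in S}x_i^{-\beta_i/k}\le\sum_{l:\,\beta_l\ge1}x_S^{\beta-e_l}.
\]
For the $l$th term, regard $|\partial^\alpha F|$ as the absolute value of the derivative of $-\partial_lF$ with multi-index $\alpha-e_l$. This multi-index still has support $S$. Applying (\ref{eq:moment}) in each coordinate of $S$ bounds the term by a constant times $\sup|\partial_lF|\le L$.

Thus (\ref{eq:sumW}) is $O(r^{m-k})=O(r^m\eps)$. Together with Step 3, this proves (B). \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:bump}}
\label{app:bump}

Fix a continuous function $\zeta:\R\to[0,1]$ which equals $1$ on $[-m,m]$ and vanishes outside $[-m-1,m+1]$. In case (a), put $w:=0$. In case (b), let $s_0$ be the common value of $\sigma(b_j)$ and put $w(t):=h^{-1}\zeta((t-s_0)/h)$. Define the $C^k$ function
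\[
g(s):=e^{-s}+\int_s^\infty\frac{(t-s)^{k-1}}{(k-1)!}\,w(t)\,dt .
\]
On $[0,m]$ we have $(-1)^jg^{(j)}\ge e^{-m}$ for $0\le j\le k$, and $(-1)^kg^{(k)}\ge w$.

The function $w$ has integral at most $2m+2$ and support in $[-m-1,2m+1]$. Since $k\ge2$, it follows that $|g'|$ is bounded on $[0,m]$ independently of $h$ and $s_0$. In particular, $g(0)-g(m)$ lies between two positive constants. Let
\[
u_0(x):=(1-\kappa)\frac{\sigma(x)}m+\kappa\,\frac{g(0)-g(\sigma(x))}{g(0)-g(m)},
\]
where the constant $\kappa\in(0,1)$ is so small that $\partial_iu_0\le(L+1/m)/2<L$. Then $u_0$ is normalized, and there is a constant $c>0$ such that
\[
(-1)^{|\alpha|+1}\partial^\alpha u_0\ge c\quad\text{on }T,\qquad1\le|\alpha|\le k .
\]
In case (b), the cubes $b_j+(-h,h)^m$ lie in the slab $|\sigma(x)-s_0|\le mh$. On this slab the lower bound for $|\alpha|=k$ improves to $c/h$.

The bumps in (\ref{eq:family}) have disjoint supports, so the derivatives of order $j$ of $u_\theta-u_0$ are $O(\gamma h^{p-j})$. In case (a), they are $O(\gamma)$ for all $j\le k$. In case (b), they are $O(\gamma)$ for $j<k$, and those of order $k$ are $O(\gamma/h)$ and vanish outside the slab.

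For a sufficiently small constant $\gamma$, all derivatives of $u_\theta$ of orders $1,\ldots,k$ therefore have the required signs, and $\partial_iu_\theta\le L$. The differences (\ref{eq:diff}) are integrals of these derivatives and have the same signs. Finally, the bumps vanish at $\mathbf0$ and $\one$. Hence $u_\theta\in\sV_k$. \hfill$\Box$

\end{document}
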